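\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Bin}{Bin}

\title{Approximation of Mean-Field Equilibria by Exact Deep Nash Equilibria: Sharp Rates in Generic Finite-Horizon Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic game with $n$ homogeneous players and finite state and action spaces is considered, with dynamics and costs that are Lipschitz in the empirical distribution. Arabneydi and Aghdam stated that, if the finite- and infinite-population dynamic programs have unique solutions, the cost of the mean-field strategy is within $O(n^{-1/2})$ of that of the deep Nash equilibrium. It is shown that the convergence can be arbitrarily slow under these hypotheses, and that on a finite horizon uniqueness is generically unnecessary. Fix the horizon and the initial distribution, and add to the costs a toll from an explicit finite-dimensional family. For almost every toll there are finitely many mean-field equilibria, and each is within $O(n^{-1/2})$ in cost of an exact Markov deep Nash equilibrium. The rate improves to $n^{-(1+a)/2}$ if the data have $a$-H\"older derivatives, $0<a\le1$, and all these exponents are attained. If the infinite-population program has a unique solution at every stage, the same bounds hold for all deep Nash equilibria. For discounted costs, a polynomial rate is proved under positive transition probabilities and a stability condition on the one-shot game. Its exponent is attained, and can be less than $1/2$ even for decoupled dynamics.
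\end{abstract}

\section{Introduction}

Mean-field games~\cite{HMC,LL} replace a large population by a deterministic flow of distributions. A mean-field equilibrium is known to induce approximate equilibria of the $n$-player game~\cite{SBR}. It is harder to decide whether it is close to an \emph{exact} equilibrium in which the players observe the population and react to it. Such reactions may be discontinuous, and they can sustain punishments that have no mean-field counterpart~\cite{DGG}.

In continuous time, the values converge at the rate $1/n$ when the master equation has a smooth solution, which is usually obtained from monotonicity~\cite{CDLL,BC,CP}. Without such structure, compactness gives convergence to weak equilibria but no rate~\cite{Lacker}. Nutz, San Martin and Tan~\cite{NST} ask which mean-field equilibria are limits of exact equilibria. In a stopping game, they show that some transversal ones are and others are not. For static games with differentiable payoffs, a generic positive answer is due to Carmona and Podczeck~\cite{CPod}. For dynamic games in discrete time, H\"ofer, Soner and Y{\i}lmaz~\cite[Theorem~2.22]{HSY} prove convergence of Markov perfect equilibria for strongly convex costs, small time steps and short horizons.

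The closest work is that of Arabneydi and Aghdam~\cite{AA}, who call the empirical distribution of states the \emph{deep state}. Their Theorems~3 and~5 assert the rate $n^{-1/2}$ for Lipschitz models whose finite- and infinite-population dynamic programs both have unique solutions. These hypotheses concern the unknown solutions and exclude every game with several equilibria. They are also insufficient for the rate. The proof of~\cite[Lemma~10]{AA} compares the two programs as if the opponents used the same local law in both, and Example~1 below shows that no rate follows from uniqueness.

In this paper we show that, for almost every toll added to a finite-horizon Lipschitz model, the asserted rate holds with neither uniqueness hypothesis, and for every mean-field equilibrium. Smoother data give better rates, up to $1/n$. No monotonicity, convexity, nondegenerate noise or short horizon is needed. The main difficulty is that the equilibrium flow may stay, for all tolls, on a set where Lipschitz data are not differentiable. We therefore linearize only in the directions that the players can reach by changing their mixed actions. The remaining directions are excited only by sampling noise and higher-order terms, and a Lipschitz bound suffices for them.

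Section~\ref{sec:prob} sets up the game and Section~\ref{sec:dyn} collects one-step estimates. Finite-horizon and discounted costs are treated in Sections~\ref{sec:fin} and~\ref{sec:inf}. Section~\ref{sec:ex} gives the lower bounds, and Section~\ref{sec:con} states what remains open.

\section{Problem Formulation}\label{sec:prob}

\subsection{Notation}
The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|$. For a finite set $\X$, $\mathcal P(\X)$ is the probability simplex and $\mathcal E_n(\X)$ is the set of empirical distributions of $n$ points. The state and action sets $\X$ and $\U$ are finite, and $\Z=\X\times\U$. A \emph{local law} is a map $\gamma:\X\to\mathcal P(\U)$, and $\mathcal G$ is the set of local laws. For $z\in\R^\X$ and $w\in\R^\Z$, put $(z\otimes w)(x,u)=z(x)w(x,u)$ and $w^\X(x)=\sum_uw(x,u)$. Note that $|z\otimes\gamma|\le|z|$. Constants $C$, and those in $O(\cdot)$, never depend on $n$ or on the history of play.

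\subsection{Model}
Player $i$ has state $x^i_t$ and action $u^i_t$ at time $t=1,\dots,T$. Let $\D_t\in\mathcal E_n(\Z)$ be the empirical distribution of these pairs, and let $d_t=\D_t^\X$ be the deep state. The initial states are i.i.d.\ with law $P_X$. Player $i$ pays $c_t(x^i_t,u^i_t,\D_t)$ and moves to $y$ with probability $P_t(y|x^i_t,u^i_t,d_t)$, independently of the others. We view $c_t(M)$ as a vector in $\R^\Z$ and $P_t(m)$ as a $\Z\times\X$ matrix, and set
\[
f_t(M)=P_t(M^\X)^\top M,\qquad \ell_t(M)=\langle M,c_t(M)\rangle,\qquad M\in\mathcal P(\Z).
\]

\begin{Assumption}\label{as:lip}
The maps $c_t$ and $P_t$ have smoothness $a\in[0,1]$ on their simplices. For $a=0$ this means that they are Lipschitz. For $a>0$ it means that they have $a$-H\"older derivatives.
\end{Assumption}

The case $a=0$ is~\cite[Assumption~1]{AA}. Throughout, $\eps_n=n^{-(1+a)/2}$. The cost is called \emph{split} if $c_t(x,u,M)=\breve c_t(x,u,M^\X)+\tilde c_t(M)$, as is the sum of non-cooperative and cooperative costs in~\cite{AA}.

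A \emph{toll} is a vector $\omega=(\theta_t,\lambda_t)_{t\le T}\in(\R^\Z\times\R)^T$. It replaces $c_t(M)$ by
\[
c_t(M)+\theta_t+\lambda_t\mathsf CM,
\]
where the linear map $\mathsf C$ measures congestion. For tolls of \emph{type I}, $(\mathsf CM)(x,u)=M(x,u)$. If the cost is split, we also allow \emph{type II}, with $(\mathsf CM)(x,u)=M^\X(x)$. Type II tolls preserve the form of the costs in~\cite{AA}. Signs play no role, since a constant may be added to all costs.

\subsection{Admissible strategies}
Under deep-state sharing, a common strategy $g$ assigns a local law $\gamma_t=g_t(d_{1:t})$ to each history, and the players draw $u^i_t\sim\gamma_t(x^i_t,\cdot)$ independently. The strategy is \emph{Markov} if $g_t$ depends only on $d_t$. It is a \emph{no-sharing} strategy if each $g_t$ is constant. By exchangeability, the expected cost of a player from time $t$ on is
\[
J_{n,t}(g)=\sum_{s=t}^T\E\,\ell_s(\D_s).
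\]

\begin{Definition}[Deep Nash equilibrium]
A strategy $g$ is a deep Nash equilibrium (DNE) if, after every history $d_{1:t}$ and in every state $x$ with $d_t(x)>0$, no player can lower its expected remaining cost by deviating while the others follow $g$.
\end{Definition}

For $\bar\gamma\in\mathcal G^T$, put $\bar m_1=P_X$, $\bar v_{T+1}=0$ and
\begin{align*}
\bar M_t&=\bar m_t\otimes\bar\gamma_t,& \bar m_{t+1}&=f_t(\bar M_t),& \bar P_t&=P_t(\bar m_t),\\
\bar q_t&=c_t(\bar M_t)+\bar P_t\bar v_{t+1},& \bar v_t(x)&=\min_u\bar q_t(x,u).
\end{align*}

\begin{Definition}[Mean-field equilibrium]
The no-sharing strategy $\bar\gamma$ is a mean-field equilibrium (MFE) if $\bar\gamma_t(x,\cdot)$ is supported on the minimizers of $\bar q_t(x,\cdot)$ for all $t$ and $x$.
\end{Definition}

The \emph{gap} between $g$ and $\bar\gamma$ is
\[
\Delta_n(g,\bar\gamma)=\sup_t|J_{n,t}(g)-J_{n,t}(\bar\gamma)|.
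\]
An MFE whose gap to some sequence of DNE tends to zero is a sequential mean-field equilibrium in the sense of~\cite[Definition~3]{AA}.

\begin{Problem}\label{pr:1}
Given an MFE, construct deep Nash equilibria with a gap of the best possible order.
\end{Problem}

\begin{Problem}\label{pr:2}
Bound the gap for all deep Nash equilibria simultaneously.
\end{Problem}

\subsection{Main contributions}
Assumption~\ref{as:lip} is in force in all results.
\begin{enumerate}
\item For a finite horizon and almost every toll, Theorem~\ref{thm:main} solves Problem~\ref{pr:1} for every MFE, with gap $O(\eps_n)$. Example~2 shows that this order is attained on an open set of type I tolls. Example~1 shows that the exceptional null set cannot be removed.
\item Theorem~\ref{thm:all} solves Problem~\ref{pr:2} with the same rate, for almost every toll at which the infinite-population program is uniquely solvable. If that uniqueness survives small affine changes of the costs, no toll is needed for the rate $n^{-1/2}$.
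\item For discounted costs, Theorem~\ref{thm:disc} solves Problem~\ref{pr:2} under Assumption~\ref{as:disc}. The exponent involves the expansion of the closed-loop flow, and Example~3 attains it.
\end{enumerate}

Several ingredients are classical. Writing costs as a function of the equilibrium goes back to Harsanyi~\cite{Har}; see~\cite{DE} for stochastic games. Replacing Sard's theorem by preservation of null sets is an idea of Rader~\cite{Rader}. The cancellation behind a $1/n$ bias is familiar for uncontrolled populations~\cite{GLM}. The rank-one perturbation in Lemma~\ref{lem:unif} comes from radius theorems~\cite{DLR}. That noise hides a single player is the theme of~\cite{FLP}, and exponents of the form in Theorem~\ref{thm:disc} appear in mean-field control~\cite{MP}.

\section{Dynamics of the Finite-Population Game}\label{sec:dyn}

Fix a time $t$, a deep state $d$ and a local law $\gamma$, and put $M=d\otimes\gamma$. Let $\D$ and $d^+$ be the resulting state-action distribution and next deep state.

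\begin{Lemma}\label{lem:mom}
The vectors $\D-M$ and $d^+-f_t(M)$ have mean zero and second moment at most $1/n$. If the action and next state of one player are prescribed, the norms of their means and their second moments are at most $2/n$.
\end{Lemma}
\begin{proof}
Both $\D$ and $d^+$ are averages of $n$ independent random basis vectors, each of variance at most one. Prescribing one of them moves the mean by at most $\sqrt2/n$ and leaves a variance of at most $(n-1)/n^2$.
\end{proof}

Let $V(y,d^+)$ be a continuation cost, defined when $d^+(y)>0$. For an \emph{occupied} state $x$, that is, one with $d(x)>0$, put
\begin{equation}\label{eq:Q}
Q(x,u)=\E\big[c_t(x,u,\D)+V(y,d^+)\big].
\end{equation}
Here one player in state $x$ uses $u$ and moves to $y$, while the others use $\gamma$. We call $\gamma$ a \emph{stage equilibrium} for $(d,V)$ if $\gamma(x,\cdot)$ is supported on the minimizers of $Q(x,\cdot)$ at every occupied $x$. Its \emph{value} is $\min_uQ(x,u)$.

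\begin{Lemma}[{cf.~\cite[Theorem~2]{AA}}]\label{lem:dp}
A stage equilibrium always exists. A strategy with remaining costs $V_t(x,d_{1:t})$ is a DNE if and only if every $g_t(d_{1:t})$ is a stage equilibrium for $d_t$ and the continuation $V_{t+1}(\cdot,d_{1:t},\cdot)$.
\end{Lemma}
\begin{proof}
Since $Q$ is polynomial in $\gamma$, Kakutani's theorem gives existence. Against $g$, a player faces a Markov decision problem with state $(x,d_{1:t})$, and the stated condition is its Bellman equation.
\end{proof}

The next lemma is needed only for discounted costs.

\begin{Lemma}\label{lem:tv}
Suppose that all transition probabilities are at least $p_0>0$. Then prescribing the next state of one player changes the law of $d^+$ by at most $(2p_0n)^{-1/2}$ in total variation.
\end{Lemma}
\begin{proof}
It suffices to compare two prescribed states $y\ne y'$. Each other player can be simulated so that, with probability $2p_0$, it tosses a fair coin between $y$ and $y'$. Condition on the set of the $\nu$ players who toss and on the moves of the rest. The distance is then that between $\Bin(\nu,1/2)$ and its shift by one. It equals $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le(\nu+1)^{-1/2}$. Finally, $\E(\nu+1)^{-1}\le(2p_0n)^{-1}$ for $\nu\sim\Bin(n-1,2p_0)$.
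\end{proof}

\section{Finite Horizon}\label{sec:fin}

\subsection*{Infinite population: Regular equilibria}
Let $\bar\gamma$ be an MFE. Denote by $S_t(x)$ the support of $\bar\gamma_t(x,\cdot)$, and fix $u^x_t\in S_t(x)$. Call $x$ a \emph{mixing} state at time $t$ if $S_t(x)$ has at least two elements. Let $\Pi_t$ be the orthogonal projection onto
\[
E_t=\{h\in\R^\Z:\ h^\X=0,\ h(x,u)=0\text{ for }u\notin S_t(x)\}.
\]
Thus $\Pi_tq$ involves only the mixing states, and it vanishes exactly when each $q(x,\cdot)$ is constant on $S_t(x)$.

A \emph{modulus} is a continuous, concave, strictly increasing function $\varpi$ on $[0,\infty)$ with $\varpi(0)=0$. Given a modulus and a linear subspace $Y$, put
\[
\sigma(r)=r\varpi(r),\qquad \psi_Y(w)=\dist(w,Y)+\sigma(|w|).
\]
Finally, collect the data in $\phi_t(M)=(c_t(M),P_t(M^\X),f_t(M))$.

\begin{Definition}[Regular equilibrium]
An MFE $\bar\gamma$ is regular if the following conditions hold.
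\begin{itemize}
\item[(R1)] Every minimizer of $\bar q_t(x,\cdot)$ lies in $S_t(x)$, and $\bar m_t(x)>0$ at mixing states.
\item[(R2)] There are a modulus, subspaces $R_t\subset\R^\X$ and $N_t\subset\R^\Z$, and linear maps $\phi'_t=(c'_t,P'_t,f'_t)$ on $\R^\Z$ such that, whenever $\bar M_t+w\in\mathcal P(\Z)$,
\begin{gather}
\phi_t(\bar M_t+w)=\phi_t(\bar M_t)+\phi'_tw+O(\psi_{N_t}(w)),\label{eq:lin}\\
R_t\otimes\bar\gamma_t+E_t\subset N_t,\qquad f'_tN_t\subset R_{t+1}.\label{eq:inv}
\end{gather}
If $a>0$, the subspaces are the whole spaces and $\varpi(r)=r^a$.
\item[(R3)] In the following backward recursion, started from $W_{T+1}=0$, every $A_t:E_t\to E_t$ is invertible:
\begin{equation}\label{eq:ric}
\begin{aligned}
B_tw&=c'_tw+(P'_tw)\bar v_{t+1}+\bar P_tW_{t+1}f'_tw,& A_t&=\Pi_tB_t|_{E_t},\\
L_tz&=z\otimes\bar\gamma_t-A_t^{-1}\Pi_tB_t(z\otimes\bar\gamma_t),\quad& (W_tz)(x)&=(B_tL_tz)(x,u^x_t).
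\end{aligned}
\end{equation}
\end{itemize}
\end{Definition}

The maps $L_t$ and $W_t$ are the linear responses of the equilibrium distribution and of the value to a displacement $z$ of the deep state.

\begin{Lemma}\label{lem:gen}
Let Assumption~\ref{as:lip} hold, and fix $P_X$ and an allowed type of toll. For Lebesgue-almost every toll, every MFE of the tolled game is regular.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

Concavity gives $\sigma(sr)\le\max(1,s^2)\sigma(r)$. Hence, for bounded vectors and for $Y$ among the subspaces in (R2),
\begin{gather}
\psi_Y(w+w')\le4\psi_Y(w)+4\psi_Y(w'),\qquad |w|^2/C\le\psi_Y(w)\le C|w|,\label{eq:g1}\\
\E|\xi|^2=O(1/n)\quad\Longrightarrow\quad\E\,\psi_Y(\xi)=O(\eps_n).\label{eq:g2}
\end{gather}
For~\eqref{eq:g2}, use~\eqref{eq:g1} if $a=0$, and $\psi_Y(\xi)=|\xi|^{1+a}$ if $a>0$.

\subsection{Solution of Problem~\ref{pr:1}}
Fix a regular MFE. At time $t$, write $z=d-\bar m_t$ and $w=d\otimes\gamma-\bar M_t$. We propagate two estimates, the first of them at occupied states:
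\begin{align}
V(x,d)&=\bar v_t(x)+(W_tz)(x)+O(\psi_{R_t}(z)+\eps_n),\label{eq:val}\\
w&=L_tz+O(\psi_{R_t}(z)+\eps_n).\label{eq:resp}
\end{align}
Neither estimate asserts continuity of the strategy in $d$.

\begin{Lemma}\label{lem:stage}
Suppose that $V$ satisfies~\eqref{eq:val} at time $t+1$ for all deep states, with constant $C_0$. There are $\rho,\rho'>0$ and $n_0$ such that, for $n\ge n_0$:
\begin{enumerate}
\item if $|z|\le\rho'$, some stage equilibrium for $(d,V)$ has $|w|\le2\rho$;
\item every stage equilibrium with $|w|\le2\rho$ satisfies~\eqref{eq:resp}, and its value satisfies~\eqref{eq:val} at time $t$.
\end{enumerate}
All constants depend on $V$ only through $C_0$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:stage}.
\end{proof}

\begin{remark}\label{rem:far}
If $|z|$ is bounded below or $n$ is bounded above, then $\psi_{R_t}(z)+\eps_n$ is bounded below. In that range, \eqref{eq:val} and~\eqref{eq:resp} hold for every stage equilibrium, with a larger constant.
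\end{remark}

\begin{Lemma}\label{lem:fwd}
If a strategy $g$ satisfies~\eqref{eq:resp} after every history, then
\begin{equation}\label{eq:rate}
\Delta_n(g,\bar\gamma)\le Cn^{-(1+a)/2},\qquad \max_t\E_g|\D_t-\bar M_t|^2\le C/n.
\end{equation}
\end{Lemma}
\begin{proof}
Let $z_t$ and $w_t$ be the values of $z$ and $w$ along the play. By~\eqref{eq:resp}, $|w_t|\le C(|z_t|+\eps_n)$. We have $\E|z_1|^2\le1/n$, and Lemma~\ref{lem:mom} gives $\E|z_{t+1}|^2\le C\E|w_t|^2+1/n$. Thus $z_t$, $w_t$ and $\D_t-\bar M_t$ have second moments $O(1/n)$.

Take expectations in~\eqref{eq:resp} and~\eqref{eq:lin} and use~\eqref{eq:g2}:
\[
\E z_1=0,\qquad \E w_t=L_t\E z_t+O(\eps_n),\qquad \E z_{t+1}=f'_t\E w_t+O(\eps_n).
\]
Hence $\E\D_t-\bar M_t=\E w_t=O(\eps_n)$. By~\eqref{eq:lin} and~\eqref{eq:g1}, $\ell_t(\bar M_t+\xi)-\ell_t(\bar M_t)$ is linear in $\xi$ up to $O(\psi_{N_t}(\xi))$. Therefore $\E\,\ell_t(\D_t)=\ell_t(\bar M_t)+O(\eps_n)$.

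The same argument applies to the strategy $\bar\gamma$, with $L_tz$ replaced by $z\otimes\bar\gamma_t$. Subtract the two estimates and sum over time.
\end{proof}

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{as:lip} hold with $a\in[0,1]$. Fix $T$, $P_X$ and an allowed type of toll. For Lebesgue-almost every toll, the tolled game has a finite, nonempty set of mean-field equilibria. For each of them there are a constant $C$ and exact Markov deep Nash equilibria $g^n$, $n\ge1$, that satisfy~\eqref{eq:rate}.
\end{Theorem}
\begin{proof}
Take a toll as in Lemma~\ref{lem:gen} and an MFE $\bar\gamma$. Construct $g^n$ backward from $V_{T+1}=0$. If $n\ge n_0$ and $|z|\le\rho'$, use a stage equilibrium from Lemma~\ref{lem:stage}. Otherwise use any stage equilibrium. By Lemma~\ref{lem:stage} and Remark~\ref{rem:far}, estimates~\eqref{eq:val} and~\eqref{eq:resp} hold at time $t$ for all $d$, so the induction continues. Lemma~\ref{lem:dp} shows that $g^n$ is a DNE, and Lemma~\ref{lem:fwd} gives~\eqref{eq:rate}.

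Since $\bar q$ is continuous in $\bar\gamma$, the set of MFE is compact, and it is nonempty by Kakutani's theorem. It remains to show that $\bar\gamma$ is isolated. By (R1), an MFE $\gamma'$ close to $\bar\gamma$ has the same supports. Let $z_t$ and $w_t$ be the differences of the two flows. Apply backward in time the noiseless form of Lemma~\ref{lem:stage}, stated at the end of Appendix~\ref{app:stage}. It gives $|w_t|\le C|z_t|$ for all $t$. As $z_1=0$ and $|z_{t+1}|\le C|w_t|$, the flows coincide. Mixing states have positive mass, so $\gamma'=\bar\gamma$.
\end{proof}

\begin{remark}
If the finite-population program has a unique solution, that solution is $g^n$. The no-sharing strategy of~\cite{AA} is an MFE. Hence, off a null set of tolls, Theorem~\ref{thm:main} contains the assertion of~\cite[Theorem~3]{AA}. The null set may depend on $P_X$, and $C$ may depend on the toll.
\end{remark}

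\subsection{Solution of Problem~\ref{pr:2}}
Given $\hat Q:\mathcal P(\Z)\to\R^\Z$, call $M$ a \emph{$\delta$-equilibrium} of $\hat Q$ if
\[
M(x,u)>0\quad\Longrightarrow\quad\hat Q(M)(x,u)\le\min_{u'}\hat Q(M)(x,u')+\delta.
\]
An \emph{equilibrium} of $\hat Q$ is a $0$-equilibrium.

\begin{Assumption}\label{as:uniq}
Start from $\hat V_{T+1}=0$. For $t=T,\dots,1$ and every $m\in\mathcal P(\X)$, the map
\[
\hat Q_t(M)=c_t(M)+P_t(M^\X)\hat V_{t+1}(f_t(M))
\]
has exactly one equilibrium $\hat M_t(m)$ with marginal $m$. Here $\hat V_t(m)(x)=\min_u\hat Q_t(\hat M_t(m))(x,u)$.
\end{Assumption}

We say that Assumption~\ref{as:uniq} holds \emph{robustly} if, for some $r>0$, it holds for all costs $c_t+b_t$ with $b_t$ affine and $\sup_M\|b_t(M)\|\le r$.

\begin{Lemma}\label{lem:unif}
Under Assumptions~\ref{as:lip} and~\ref{as:uniq}, $\hat M_t$ and $\hat V_t$ are continuous, and every MFE satisfies $\bar M_t=\hat M_t(\bar m_t)$. Moreover,
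\[
e^n_t:=\sup\big(|d_t\otimes g_t(d_{1:t})-\hat M_t(d_t)|+|V_t(x,d_{1:t})-\hat V_t(d_t)(x)|\big)\longrightarrow0,
\]
where the supremum is over all DNE, histories and occupied states. If Assumption~\ref{as:uniq} holds robustly, then $\hat M_t$ and $\hat V_t$ are Lipschitz and $e^n_t=O(n^{-1/2})$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:unif}.
\end{proof}

\begin{Theorem}\label{thm:all}
Let Assumption~\ref{as:lip} hold.
\begin{enumerate}
\item Take a toll outside the null set of Lemma~\ref{lem:gen}. If the tolled game satisfies Assumption~\ref{as:uniq}, then~\eqref{eq:rate} holds with one constant for all DNE, Markov or not.
\item If a game satisfies Assumption~\ref{as:uniq} robustly, then $\Delta_n(g,\bar\gamma)\le Cn^{-1/2}$ for all DNE $g$ and MFE $\bar\gamma$, with $C$ independent of $P_X$.
\end{enumerate}
\end{Theorem}
\begin{proof}
1) Suppose that the continuation costs of all DNE satisfy~\eqref{eq:val} at time $t+1$ with one constant. Take $\rho$ from Lemma~\ref{lem:stage}. By Lemma~\ref{lem:unif}, every DNE has $|w|\le2\rho$ whenever $|z|$ is small and $n$ is large. Lemma~\ref{lem:stage} and Remark~\ref{rem:far} then give~\eqref{eq:val} and~\eqref{eq:resp} at time $t$, after every history. Conclude by induction and Lemma~\ref{lem:fwd}.

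2) The maps $d\mapsto\hat M_t(d)$ and $d\mapsto d\otimes\bar\gamma_t$ are Lipschitz and send $\bar m_t$ to $\bar M_t$. Under either strategy, Lemmas~\ref{lem:mom} and~\ref{lem:unif} give $\E|z_{t+1}|\le C\E|z_t|+Cn^{-1/2}$. Thus $\E|\D_t-\bar M_t|\le Cn^{-1/2}$, and $\ell_t$ is Lipschitz.
\end{proof}

\section{Infinite Horizon}\label{sec:inf}

Let the model be time-homogeneous, and weight the cost at time $t$ by $\beta^{t-1}$, where $\beta\in(0,1)$. The definitions and Lemma~\ref{lem:dp} carry over, with continuation values multiplied by $\beta$ and with $(\bar v_t)$ the bounded solution of its recursion. All value vectors lie in
\[
\mathcal V=\{v\in\R^\X:\|v\|\le\textstyle\sup_M\|c(M)\|/(1-\beta)\}.
\]
The part of $v$ that matters for incentives is measured by the seminorm
\[
[v]=\max_m\ \max_{\zeta,\zeta'\in\Z}\big|(P(m)v)(\zeta)-(P(m)v)(\zeta')\big|.
\]

\begin{Assumption}\label{as:disc}
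The model has the following properties.
\begin{enumerate}
\item All transition probabilities are at least $p_0>0$.
\item For all $m$ and $e\in\R^\Z$, the map $c+e$ has exactly one equilibrium $\mathsf M(m,e)$ with marginal $m$, and $\mathsf M$ is Lipschitz.
\item With $M=\mathsf M(m,\beta P(m)v)$, put $F(m,v)=f(M)$ and $G(m,v)(x)=\min_u(c(M)+\beta P(m)v)(x,u)$. There are $k_1,\dots,k_4,\kappa\ge0$ such that, on $\mathcal P(\X)\times\mathcal V$,
\begin{align*}
|F(m,v)-F(m',v')|&\le k_1|m-m'|+k_2[v-v'],\\
[G(m,v)-G(m',v')]&\le k_3|m-m'|+k_4[v-v'],
\end{align*}
and such that $k_2\kappa+k_4<1$ and $k_3+k_4\kappa\Lambda_0\le\kappa$, where $\Lambda_0=k_1/(1-k_2\kappa)$.
\end{enumerate}
\end{Assumption}

This assumption concerns only the one-shot game, and it allows $k_1$ to be arbitrarily large. Let $K^m$ be a Lipschitz constant of $m\mapsto f(m\otimes\gamma)$ that is valid for all $\gamma$, and put $\Lambda=\max(\Lambda_0,K^m)$.

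\begin{Theorem}\label{thm:disc}
Under Assumptions~\ref{as:lip} and~\ref{as:disc}, an MFE exists for each $P_X$, and its flow is unique. For all $n\ge2$, all DNE $g$ and all MFE $\bar\gamma$,
\[
\Delta_n(g,\bar\gamma)\le C\begin{cases}
n^{-1/2},&\beta\Lambda<1,\\
n^{-1/2}\log n,&\beta\Lambda=1,\\
n^{-\log(1/\beta)/(2\log\Lambda)},&\beta\Lambda>1,
\end{cases}
\]
with $C$ independent of $P_X$.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Example 1 (uniqueness gives no rate).} Let $\rho_n\to0$ be any positive sequence. We construct a $C^\infty$ model that satisfies the hypotheses of~\cite[Theorem~3]{AA} and has $\Delta_n\ge\rho_n$ for large $n$. We may assume $\rho_n\ge n^{-1/4}$.

Choose a smooth, strictly increasing $\varphi$ on $[0,1]$ with $\varphi(1/2)=0$ and
\[
|\varphi(p)|\le n^{-2}\quad\text{whenever }|p-1/2|\le4\rho_n.
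\]
Only finitely many of these constraints reach beyond a given distance from $1/2$, so one can take for $\varphi'$ a sum of sufficiently small bump functions. After multiplying $\varphi$ by a suitable number in $(0,1]$, we also have $1/n+\varphi(1/n)\ne0$ for all $n$.

Let $\X=\{o,0,1\}$, $\U=\{0,1\}$ and $T=2$, and let all players start at $o$. A player moves from $o$ to the state $u$, and from the other states to $0$. The cost is
\[
d(1)+\mathbf 1_{x=1}\,\varphi(d(1))+u\,\mathbf 1_{x\ne o},
\]
except that at $t=2$ the last term is $u$. Action $0$ is strictly dominant everywhere except in state $o$ at $t=1$. Suppose that $\nu$ players are there and choose action $1$ with probability $\pi$. The excess cost of action $1$ is
\begin{equation}\label{eq:exc}
1/n+\E\,\varphi\big((1+b)/n\big),\qquad b\sim\Bin(\nu-1,\pi).
\end{equation}
It is strictly increasing in $\pi$ if $\nu\ge2$, and it is a nonzero constant if $\nu=1$. Its infinite-population counterpart $\varphi(m(o)\pi)$ is strictly increasing if $m(o)>0$, and negative if $m(o)=0$. Both programs therefore have unique solutions, for every $n$ and every distribution.

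From the given initial state, the MFE has $\pi=1/2$. By Hoeffding's inequality, its $n$-player cost is $1/2+O(n^{-2})$. For $\nu=n$ and $\pi=1/2-2\rho_n$, the same inequality shows that~\eqref{eq:exc} equals $1/n+O(n^{-2})$, which is positive for large $n$. Hence the DNE has $\pi_n<1/2-2\rho_n$. Its cost is that of action $0$, which is at most $\pi_n$. Thus $\Delta_n\ge\rho_n$ for large $n$.

In the time-homogeneous discounted version, both costs are multiplied by $\beta$. The dynamics are decoupled, so the hypothesis $\beta K^m<1$ of~\cite{AA} holds. Consequently~\cite[Theorem~5]{AA} also fails as stated.

\medskip
\textbf{Example 2 (the rate $\eps_n$ is attained).} Let $T=1$, $\X=\U=\{0,1\}$, and let $P_X$ be uniform. With $s=d(1)-1/2$ and $p=\D(1,1)$, put
\[
c(0,u,\D)=u,\qquad c(1,u,\D)=u\,(p-1/4+|s|^{1+a}).
\]
This model has smoothness $a$. Add a small type I toll $\omega=(\theta,\lambda)$. The constants below are uniform in $\omega$. Action $0$ is strictly dominant in state $0$. In state $1$, with $M=d\otimes\gamma$,
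\[
Q(1,1)-Q(1,0)=(1+2\lambda)(M(1,1)-\bar p)-\lambda s+|s|^{1+a}+O(1/n),
\]
where $\bar p=1/4+O(|\omega|)$ is the value of $p$ in the unique MFE. Let $\bar J$ be the infinite-population cost of that MFE.

For $|s|\le1/10$ and large $n$, every DNE mixes in state $1$, so the displayed difference is zero. Each player then pays the expected cost of action $0$. The population average is $\sum_xd(x)(\theta(x,0)+\lambda M(x,0))+O(|\lambda|/n)$. Since $\E s=0$, the DNE costs $\bar J+O(|\omega|\eps_n)$, up to an exponentially small term. The no-sharing strategy costs
\[
\bar J+\bar p(1-\bar p)/n+\bar p\,\E|s|^{1+a}+O(|\omega|/n).
\]
As $\E|s|^{1+a}\ge\eps_n/C$, we get $\Delta_n\ge\eps_n/C$ for every DNE, all small $\omega$ and all large $n$.

\medskip
\textbf{Example 3 (the discounted exponent is attained).} Let $\X=\{o,+,-\}$, $\U=\{-1,1\}$ and $K>1/\beta$. The next state is $o$ with probability $1/2$, and it is $\pm$ with probability $1/4\pm u\mathbf 1_{x=o}/8$. With $s=d(+)-d(-)$ and $p_x=\D(x,1)-\D(x,-1)$, the cost is the affine function
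\[
c(x,u,\D)=u\,(p_x-4Ks\,\mathbf 1_{x=o}).
\]
Let $\clip_b$ be the projection onto $[-b,b]$. The equilibrium $\mathsf M(m,e)$ is given by
\[
p_x=\clip_{m(x)}\big(4Ks\,\mathbf 1_{x=o}-(e(x,1)-e(x,-1))/2\big),
\]
and the next value of $s$ is $p_o/4$. Here $[v]=|v(+)-v(-)|/4$, and $G$ takes equal values at $+$ and $-$. Assumption~\ref{as:disc} holds with $k_1=K$ and $k_3=k_4=\kappa=0$. One can take $K^m=1/4$, so $\Lambda=K$.

Take $P_X=(1/2,1/4,1/4)$. The MFE mixes uniformly, and its $n$-player cost is $O(1/n)$. Under any DNE, estimate~\eqref{eq:track} in Appendix~\ref{app:disc} gives
\begin{equation}\label{eq:ex3}
\E\,\ell(\D_t)=-\tfrac12\E(4K|s_t|-\tfrac12)^++O(n^{-1/2}),
\end{equation}
uniformly in $t$. Put $H(s)=\clip_{1/8}(Ks)$. On the event $|d_1(o)-1/2|\le n^{-1/2}$, the same estimate gives $\E[|s_{t+1}-H(s_t)|\mid d_1]\le Cn^{-1/2}$. Therefore, on that event,
\[
\E\big[|s_\tau-H^{\tau-1}(s_1)|\bigm|d_1\big]\le C_1K^{\tau-1}n^{-1/2}.
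\]
Let $\tau$ be the largest integer for which this bound is at most $(K-1)/(16K)$, so that $K^\tau$ is of order $\sqrt n$. For a suitable $C_2$, we have $H^{\tau-1}(s_1)=1/8$ whenever $s_1\ge C_2n^{-1/2}$. By the central limit theorem, both conditions on $d_1$ hold with probability bounded below. When they do, Jensen's inequality gives $\E[(4K|s_\tau|-\frac12)^+\mid d_1]\ge(K-1)/4$. Summing~\eqref{eq:ex3}, we obtain for large $n$
\[
\Delta_n\ge\beta^\tau/C-Cn^{-1/2}\ge n^{-\log(1/\beta)/(2\log K)}/C'.
\]

\section{Conclusions}\label{sec:con}
On a finite horizon and for almost every toll, every mean-field equilibrium of a Lipschitz model was shown to be approximated by exact Markov deep Nash equilibria, at a sharp rate determined by the smoothness of the data. Uniqueness in the infinite population extends the bound to all deep Nash equilibria, but it gives no rate by itself. The discounted result is less general, because it needs Assumption~\ref{as:disc}. Whether a polynomial rate holds there for almost every toll without such a condition is left open.

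\begin{thebibliography}{99}
\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, ``Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol.~6, 2006.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol.~2, 2007.
\bibitem{SBR} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky, ``Markov--Nash equilibria in mean-field games with discounted cost,'' \emph{SIAM J. Control Optim.}, vol.~56, 2018.
\bibitem{DGG} J.~Doncel, N.~Gast and B.~Gaujal, ``Discrete mean field games: existence of equilibria and convergence,'' \emph{J. Dyn. Games}, vol.~6, 2019.
\bibitem{CDLL} P.~Cardaliaguet, F.~Delarue, J.-M. Lasry and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton Univ. Press, 2019.
\bibitem{BC} E.~Bayraktar and A.~Cohen, ``Analysis of a finite state many player game using its master equation,'' \emph{SIAM J. Control Optim.}, vol.~56, 2018.
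\bibitem{CP} A.~Cecchin and G.~Pelino, ``Convergence, fluctuations and large deviations for finite state mean field games via the master equation,'' \emph{Stochastic Process. Appl.}, vol.~129, 2019.
\bibitem{Lacker} D.~Lacker, ``On the convergence of closed-loop Nash equilibria to the mean field game limit,'' \emph{Ann. Appl. Probab.}, vol.~30, 2020.
\bibitem{NST} M.~Nutz, J.~San Martin and X.~Tan, ``Convergence to the mean field game limit: a case study,'' \emph{Ann. Appl. Probab.}, vol.~30, 2020.
\bibitem{CPod} G.~Carmona and K.~Podczeck, ``Strict pure strategy Nash equilibria in large finite-player games,'' \emph{Theor. Econ.}, vol.~16, 2021.
\bibitem{HSY} F.~H\"ofer, H.~M. Soner and A.~Y{\i}lmaz, ``Markov perfect equilibria in discrete finite-player and mean-field games,'' arXiv:2507.04540, 2025.
\bibitem{AA} J.~Arabneydi and A.~G. Aghdam, ``Deep Nash and sequential mean-field equilibria in cooperative and non-cooperative games with imperfect information structures,'' arXiv:1912.06908, 2019.
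\bibitem{Har} J.~C. Harsanyi, ``Oddness of the number of equilibrium points: a new proof,'' \emph{Int. J. Game Theory}, vol.~2, 1973.
\bibitem{DE} U.~Doraszelski and J.~F. Escobar, ``A theory of regular Markov perfect equilibria in dynamic stochastic games: genericity, stability, and purification,'' \emph{Theor. Econ.}, vol.~5, 2010.
\bibitem{Rader} T.~Rader, ``Nice demand functions,'' \emph{Econometrica}, vol.~41, 1973.
\bibitem{GLM} N.~Gast, D.~Latella and M.~Massink, ``A refined mean field approximation of synchronous discrete-time population models,'' \emph{Perform. Eval.}, vol.~126, 2018.
\bibitem{DLR} A.~L. Dontchev, A.~S. Lewis and R.~T. Rockafellar, ``The radius of metric regularity,'' \emph{Trans. Amer. Math. Soc.}, vol.~355, 2003.
\bibitem{FLP} D.~Fudenberg, D.~Levine and W.~Pesendorfer, ``When are nonanonymous players negligible?'' \emph{J. Econ. Theory}, vol.~79, 1998.
\bibitem{MP} M.~Motte and H.~Pham, ``Mean-field Markov decision processes with common noise and open-loop controls,'' \emph{Ann. Appl. Probab.}, vol.~32, 2022.
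\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
We use two standard facts. A Lipschitz map on an open subset of a Euclidean space is differentiable almost everywhere (Rademacher's theorem). A locally Lipschitz map between spaces of equal dimension sends null sets to null sets. In this proof, $c_t$ and $\phi_t$ denote the data before the toll is added.

Fix one of the finitely many support patterns $(S_t(x))$. The strategies with exactly these supports form an open subset $\Gamma$ of an affine space parallel to $E=\prod_tE_t$. The flow $(m_t,M_t)$ of $\gamma\in\Gamma$ is Lipschitz in $\gamma$ and does not depend on the toll. For $q\in E^\perp$, put $v_t(x)=q_t(x,u^x_t)$ and $v_{T+1}=0$. Define $\Psi(\gamma,q,\lambda)=(\theta,\lambda)$ on $\Gamma\times E^\perp\times\R^T$ by
\[
\theta_t=q_t-c_t(M_t)-\lambda_t\mathsf CM_t-P_t(m_t)v_{t+1}.
\]
This map is locally Lipschitz, and its domain has the dimension of the toll space. If $\bar\gamma\in\Gamma$ is an MFE for the toll $\omega=(\theta,\lambda)$, then $\Psi(\bar\gamma,\bar q,\lambda)=\omega$. Consequently, a property of almost every triple $(\gamma,q,\lambda)$ holds at \emph{every} MFE for almost every toll.

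\emph{Step 1: No unused minimizers.} The triples with $q_t(x,u)=q_t(x,u^x_t)$ for some $u\notin S_t(x)$ form a null set. Taking all patterns together, for almost every toll no MFE has an unused minimizer.

\emph{Step 2: Two consequences.} Consider an MFE for such a toll. If a mixing state had zero mass, replacing its action law by one of its atoms would change neither the flow nor $\bar q$. This would give an MFE with an unused minimizer. Hence (R1) holds.

For type II tolls, we claim in addition that
\begin{equation}\label{eq:inj}
E_T=\{0\},\qquad \bar P_t^\top\text{ is injective on }E_t\text{ for }t<T.
\end{equation}
Otherwise take $0\ne h\in E_t$ with $t=T$ or $\bar P_t^\top h=0$. Replace $\bar M_t$ by $\bar M_t+sh$, where $s>0$ is the first value at which a positive coordinate vanishes, and keep the other local laws. The distributions $\bar m_1,\dots,\bar m_T$ are unchanged. Since the tolled cost is split, each $\bar q_j$ changes by a constant vector. We again obtain an MFE with an unused minimizer, which proves~\eqref{eq:inj}.

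From now on, we consider only those $\bar\gamma\in\Gamma$ whose mixing states have positive mass and which, for type II, satisfy~\eqref{eq:inj}.

\emph{Step 3: Linearization.} If $a>0$, let $\phi'_t$ be the derivative of $\phi_t$, extended by zero in the direction normal to the simplex. Then (R2) is Taylor's formula.

Let $a=0$. For almost every $\bar\gamma$, all the maps $M_t$ and $\phi_t\circ M_t$ on $\Gamma$ are differentiable at $\bar\gamma$. Write $\partial$ for these derivatives. Let $N_t$ and $R_t$ be the ranges of $\partial M_t$ and $\partial m_t$, and set
\[
\phi'_t=\partial(\phi_t\circ M_t)\,(\partial M_t)^\dagger,
\]
where $\dagger$ denotes the Moore--Penrose inverse. For small $w$, let $w_N$ be its orthogonal projection onto $N_t$, and put $\gamma=\bar\gamma+(\partial M_t)^\dagger w$. Then
\[
M_t(\gamma)=\bar M_t+w_N+o(|w|),\qquad \phi_t(M_t(\gamma))=\phi_t(\bar M_t)+\phi'_tw+o(|w|).
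\]
Since $\phi_t$ is Lipschitz, the remainder in~\eqref{eq:lin} is at most $C\dist(w,N_t)+o(|w|)$. Every bounded function that tends to zero at the origin is dominated by a modulus, so~\eqref{eq:lin} follows.

The range of $f'_t$ lies in $R_{t+1}$, because $f_t\circ M_t=m_{t+1}$. Moreover,
\[
(\partial M_t)h=((\partial m_t)h)\otimes\bar\gamma_t+\bar m_t\otimes h_t,\qquad h\in E.
\]
The first term depends only on $h_1,\dots,h_{t-1}$. The second ranges over $E_t$, since mixing states have positive mass. This proves~\eqref{eq:inv}. In both cases, the toll merely replaces $c'_t$ by $c'_t+\lambda_t\mathsf C$.

\emph{Step 4: Invertibility.} Fix $(\bar\gamma,q)$, and hence $v$. Run~\eqref{eq:ric} for the tolled cost, with $v$ in place of $\bar v$, as a function of $\lambda$. For type I,
\[
A_t=\lambda_tI+A^0_t,
\]
where $A^0_t$ depends only on $\lambda_{t+1},\dots,\lambda_T$. Given these, $A_t$ is singular for only finitely many $\lambda_t$.

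For type II, $\Pi_t\mathsf C=0$, so $A_t$ and $L_t$ do not depend on $\lambda_t$. As $(L_tz)^\X=z$, the map $W_t-\lambda_tI$ depends only on $\lambda_{t+1},\dots,\lambda_T$. For small $h\in E_t$ we have $f_t(\bar M_t+h)=f_t(\bar M_t)+\bar P_t^\top h$. Since $E_t\subset N_t$, \eqref{eq:lin} forces $f'_t=\bar P_t^\top$ on $E_t$. Thus, for $t<T$,
\[
A_t=\lambda_{t+1}\,\Pi_t\bar P_t\bar P_t^\top|_{E_t}+A^0_t,
\]
where $A^0_t$ depends only on $\lambda_{t+2},\dots,\lambda_T$. The coefficient of $\lambda_{t+1}$ is positive definite by~\eqref{eq:inj}, so only finitely many $\lambda_{t+1}$ make $A_t$ singular. There is nothing to check at $t=T$.

All the maps above are Borel in $(\bar\gamma,q,\lambda)$. By backward induction and Fubini's theorem, (R3) fails only on a null set of the triples under consideration. \hfill$\square$

\section{Proof of Lemma~\ref{lem:stage}}\label{app:stage}
Let $\gamma$ be any local law and $M=d\otimes\gamma=\bar M_t+w$. We first expand~\eqref{eq:Q}. By Lemma~\ref{lem:mom}, \eqref{eq:lin}, \eqref{eq:g1} and~\eqref{eq:g2},
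\[
\E\,c_t(x,u,\D)=(c_t(\bar M_t)+c'_tw)(x,u)+O(\psi_{N_t}(w)+\eps_n).
\]
Put $z^+=f_t(M)-\bar m_{t+1}$. Then $|z^+|\le C|w|$ and $z^+=f'_tw+O(\psi_{N_t}(w))$. By~\eqref{eq:inv}, it follows that $\psi_{R_{t+1}}(z^+)\le C\psi_{N_t}(w)$. Apply~\eqref{eq:val} at $d^+$, with the next state $y$ prescribed. Lemma~\ref{lem:mom}, \eqref{eq:g1} and~\eqref{eq:g2} give
\[
\E[V(y,d^+)\mid y]=(\bar v_{t+1}+W_{t+1}f'_tw)(y)+O(\psi_{N_t}(w)+\eps_n).
\]
Multiply by $P_t(d)=\bar P_t+P'_tw+O(\psi_{N_t}(w))$, and absorb the quadratic term by~\eqref{eq:g1}. At occupied states we obtain
\begin{equation}\label{eq:Qexp}
Q=\bar q_t+B_tw+O(\psi_{N_t}(w)+\eps_n).
\end{equation}

Let $|w|\le2\rho$, with $\rho$ small and $n$ large. By (R1), every mixing state is occupied and all actions in $S_t(x)$ are used there. By (R1) and~\eqref{eq:Qexp}, at each occupied state the actions outside $S_t(x)$ are strictly worse than those in $S_t(x)$. Hence $\gamma$ is a stage equilibrium if and only if
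\[
w=z\otimes\bar\gamma_t+h\ \text{ for some }h\in E_t,\qquad\text{and}\qquad\Pi_tQ=0.
\]
For $w$ of this form, \eqref{eq:inv} gives $\dist(w,N_t)\le\dist(z,R_t)$. The non-smooth part of the error is thus controlled by $z$ and not by the unknown $h$. Since $\Pi_t\bar q_t=0$, equations~\eqref{eq:Qexp} and~\eqref{eq:ric} yield
\begin{equation}\label{eq:newton}
A_t^{-1}\Pi_tQ=w-L_tz+O\big(\dist(z,R_t)+\sigma(|w|)+\eps_n\big).
\end{equation}

1) Let $|z|\le\rho'\le\rho$. For small $\rho$, every $h\in E_t$ with $|h|\le\rho$ corresponds to a local law, namely $\bar\gamma_t(x,\cdot)+h(x,\cdot)/d(x)$ at mixing states and $\bar\gamma_t(x,\cdot)$ elsewhere. The map $h\mapsto h-A_t^{-1}\Pi_tQ$ is continuous. By~\eqref{eq:newton}, its values have norm at most $C(\rho'+\sigma(2\rho)+\eps_n)$. This is at most $\rho$ if we choose first $\rho$ small, then $\rho'$ small and $n_0$ large. Brouwer's theorem gives a fixed point, which is a stage equilibrium.

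2) At a stage equilibrium with $|w|\le2\rho$, \eqref{eq:newton} gives
\[
|w|\le C(|z|+\eps_n)+C\varpi(2\rho)|w|.
\]
For small $\rho$ the last term is absorbed. Thus $\sigma(|w|)\le C(\sigma(|z|)+\eps_n)$. Inserting this in~\eqref{eq:newton} proves~\eqref{eq:resp}. The value at $x$ is $Q(x,u^x_t)$, so~\eqref{eq:Qexp} and~\eqref{eq:resp} prove~\eqref{eq:val}.

\emph{Noiseless form.} Let $d\in\mathcal P(\X)$ be arbitrary and $Q=c_t(M)+P_t(d)v$, where $v=\bar v_{t+1}+W_{t+1}z^++O(\psi_{R_{t+1}}(z^+))$. Then~\eqref{eq:Qexp} holds at all states with $\eps_n$ replaced by $0$. The proof of 2) gives~\eqref{eq:resp}, and~\eqref{eq:val} at all states, with $\eps_n$ replaced by $0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:unif}}\label{app:unif}
We argue backward in time. Suppose that $\hat V_{t+1}$, and hence $\hat Q_t$, is continuous. A limit of $\delta$-equilibria with $\delta\to0$ is an equilibrium. By compactness and uniqueness, $\hat M_t$ and $\hat V_t$ are continuous, and
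\[
\chi_t(\delta):=\sup\{|M-\hat M_t(M^\X)|:\ M\text{ is a $\delta$-equilibrium of }\hat Q_t\}\to0\quad\text{as }\delta\to0.
\]
If an MFE has $\bar v_{t+1}=\hat V_{t+1}(\bar m_{t+1})$, then $\bar q_t=\hat Q_t(\bar M_t)$. Hence $\bar M_t=\hat M_t(\bar m_t)$ and $\bar v_t=\hat V_t(\bar m_t)$.

Now take a DNE and a history, and put $M=d_t\otimes g_t(d_{1:t})$. By Lemma~\ref{lem:mom} and uniform continuity, $Q$ differs from $\hat Q_t(M)$ at occupied states by at most $\delta_n=e^n_{t+1}+o(1)$, uniformly. Thus $M$ is a $2\delta_n$-equilibrium of $\hat Q_t$, and
\begin{equation}\label{eq:chi}
|M-\hat M_t(d_t)|\le\chi_t(2\delta_n),\qquad
|V_t(x,d_{1:t})-\hat V_t(d_t)(x)|\le\delta_n+\|\hat Q_t(M)-\hat Q_t(\hat M_t(d_t))\|.
\end{equation}
This proves $e^n_t\to0$.

In the robust case, assume inductively that $\hat V_{t+1}$ is Lipschitz and $e^n_{t+1}=O(n^{-1/2})$. Then $\hat Q_t$ is Lipschitz and $\delta_n=O(n^{-1/2})$. Let $M$ be a $\delta$-equilibrium different from $\hat M=\hat M_t(M^\X)$. Lowering the cost of each used action to the minimum gives a vector $e$, with $\|e\|\le\delta$, such that $M$ is an equilibrium of $\hat Q_t+e$. Add to $c_t$ alone the affine map
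\[
b(M')=\frac{\langle M'-\hat M,M-\hat M\rangle}{|M-\hat M|^2}\,e.
\]
The later stages are unchanged, and both $M$ and $\hat M$ are equilibria of $\hat Q_t+b$. Therefore $r<\sup\|b\|\le\sqrt2\,\delta/|M-\hat M|$. This gives $\chi_t(\delta)\le\sqrt2\,\delta/r$, and~\eqref{eq:chi} yields $e^n_t=O(n^{-1/2})$.

Finally, write $\hat M_t(m')=m'\otimes\gamma'$, with $\gamma'$ optimal at all states. The point $m\otimes\gamma'$ is within $|m-m'|$ of $\hat M_t(m')$, so it is a $C|m-m'|$-equilibrium. The bound on $\chi_t$ shows that $\hat M_t$ is Lipschitz, and hence so is $\hat V_t$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}
\emph{Step 1: The mean-field feedback.} Let $\mathcal C$ be the set of maps $U:\mathcal P(\X)\to\mathcal V$ with $[U(m)-U(m')]\le\kappa|m-m'|$. It is complete for the pseudometric $\sup_m[U(m)-U'(m)]$. For $U\in\mathcal C$, the equation $m^+=F(m,U(m^+))$ has a unique solution $\Phi_U(m)$, because $k_2\kappa<1$. The map $\Phi_U$ is $\Lambda_0$-Lipschitz. Hence $\mathcal TU(m):=G(m,U(\Phi_U(m)))$ defines an element of $\mathcal C$.

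Let $v\in\mathcal V$ and $\hat v=U(\Phi_U(m))$. Then $[U(F(m,v))-\hat v]\le\kappa k_2[v-\hat v]$. With $\eta=k_4/(1-k_2\kappa)<1$, we deduce
\begin{equation}\label{eq:key}
[v-U(F(m,v))]\le\delta\quad\Longrightarrow\quad[v-\hat v]\le\frac{\delta}{1-k_2\kappa},\qquad[G(m,v)-\mathcal TU(m)]\le\eta\delta.
\end{equation}
Taking $v=U'(\Phi_{U'}(m))$ shows that $\mathcal T$ is an $\eta$-contraction. Fix $U\in\mathcal C$ with $[\mathcal TU-U]\equiv0$, and put
\[
\Phi=\Phi_U,\qquad\hat M(m)=\mathsf M\big(m,\beta P(m)U(\Phi(m))\big).
\]
Adding a constant vector to $e$ does not change $\mathsf M(m,e)$. Thus $\mathsf M(m,\beta P(m)v)$ is Lipschitz in $v$ for the seminorm, and $\hat M$ is Lipschitz. Also $f\circ\hat M=\Phi$.

An MFE exists by the Kakutani--Fan--Glicksberg theorem on $\mathcal G^{\mathbb N}$, since discounting makes each $\bar q_t$ continuous in the product topology. Every MFE satisfies $\bar m_{t+1}=F(\bar m_t,\bar v_{t+1})$ and $\bar v_t=G(\bar m_t,\bar v_{t+1})$. By~\eqref{eq:key}, the finite number $\sup_t[\bar v_t-U(\bar m_t)]$ is at most $\eta$ times itself, so it is zero. Then~\eqref{eq:key} gives $\bar M_t=\hat M(\bar m_t)$, which determines the flow.

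\emph{Step 2: Every DNE follows the feedback.} Fix a DNE, and set its values to zero at unoccupied states. Let $\delta$ be the supremum of $[V_t(\cdot,d_{1:t})-U(d_t)]$ over all $t$ and all histories in which $d_t$ has full support. Put $\delta=0$ if there are none.

Consider any history, with $d=d_t$ and $M=d\otimes g_t(d_{1:t})$, and put $v=\E\,V_{t+1}(\cdot,d_{1:t},d^+)\in\mathcal V$. By Lemmas~\ref{lem:mom} and~\ref{lem:tv}, at occupied states
\[
Q=c(M)+\beta P(d)v+e,\qquad\|e\|=O(n^{-1/2}).
\]
Extend $e$ by zero. Then $M=\mathsf M(d,\beta P(d)v+e)$, so
\[
M=\mathsf M(d,\beta P(d)v)+O(n^{-1/2}),\qquad V_t(x,d_{1:t})=G(d,v)(x)+O(n^{-1/2})
\]
at occupied $x$. The probability that $d^+$ lacks full support is at most $|\X|(1-p_0)^n$. Therefore
\[
[v-U(F(d,v))]\le\delta+C(1-p_0)^n+\kappa\,\E|d^+-F(d,v)|\le\delta+Cn^{-1/2}.
\]
By~\eqref{eq:key}, $\delta\le\eta\delta+Cn^{-1/2}$, and so $\delta=O(n^{-1/2})$. The first bound in~\eqref{eq:key} now gives, after every history,
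\begin{equation}\label{eq:track}
d_t\otimes g_t(d_{1:t})=\hat M(d_t)+O(n^{-1/2}).
\end{equation}

\emph{Step 3: Summation.} Under the DNE, \eqref{eq:track} and Lemma~\ref{lem:mom} give
\[
\E|d_{t+1}-\bar m_{t+1}|\le\Lambda\,\E|d_t-\bar m_t|+Cn^{-1/2}.
\]
The same inequality holds under $\bar\gamma$, because $K^m\le\Lambda$. Since $\ell$ and $\hat M$ are bounded and Lipschitz,
\[
\Delta_n\le C\sum_{t\ge1}\beta^{t-1}\min\Big\{1,\ n^{-1/2}\sum_{j=0}^{t-1}\Lambda^j\Big\}.
\]
If $\beta\Lambda<1$, this is $O(n^{-1/2})$. Otherwise $\Lambda>1$, and splitting the sum at $t=\log n/(2\log\Lambda)$ gives the other two bounds. \hfill$\square$

\end{document}
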